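\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\TV}{\mathsf{TV}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Robust Estimation via Generative Adversarial Networks:\\ A Short Proof by Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu, Jiao and Jordan~\cite{zjj} showed that a broad class of Generative Adversarial Networks (GANs) are robust estimators whenever the true distribution is resilient. Their proof rests on a mean cross lemma, which trims two convolved distributions, orders them stochastically, and transfers the trimmings back through the convolution. We prove their theorem, with the same constants, without any of these steps. Resilience gives one inequality for a clipped mean. We add four copies of it and integrate the discriminator over an interval of biases, after which the clipping levels cancel.
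\end{abstract}

\section{Introduction}

A robust estimator must recover a feature of a distribution $p^\star$ from data that were drawn from a different distribution $p$. All that is known about $p$ is that $\TV(p^\star,p)\le\epsilon$, where $\TV$ denotes total variation. A GAN estimator searches a class of well-behaved distributions for the member $q$ that a family of discriminators finds hardest to tell apart from the empirical distribution $\hat p_n$. To estimate a mean, for example, it reports $\bE_q[X]$, and its error is $\|\bE_{p^\star}[X]-\bE_q[X]\|_2$.

Such estimators descend from the minimum distance functionals studied by Donoho and Liu~\cite{dl}. Guarantees for GANs were first obtained in Gaussian and elliptical models~\cite{glyz,gyz}. For the nonparametric class of resilient distributions~\cite{scv}, Zhu, Jiao and Steinhardt~\cite{zjs} analyzed projection under a Kolmogorov--Smirnov distance by means of a \emph{mean cross} lemma. Zhu, Jiao and Jordan extended that lemma to smooth discriminators and deduced a general guarantee for GANs~\cite[Theorem~1]{zjj}. Smoothed distances have since been applied to kernel exponential families~\cite{kyk}, but we know of no other proof of this guarantee.

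This paper makes two contributions:
\begin{itemize}
\item We give a self-contained proof of \cite[Theorem~1]{zjj} that does not use the mean cross lemma. Its only lemma concerns a single distribution, and the smoothing is handled by that same lemma.
\item As a separate application, we reduce the cost of smoothing for one-layer sigmoid discriminators from order $\eta\log(1/\eta)$ to order $\eta\sqrt{\log(1/\eta)}$. Here $\eta$ is of the order of the corruption level plus the sampling error.
\end{itemize}

\section{Preliminaries}

We write $\TV(p,q)=\sup_B|p(B)-q(B)|$. For $\eta\in[0,1)$, a distribution $r$ is an \emph{$\eta$-deletion} of $p$ if $r(B)\le p(B)/(1-\eta)$ for every event $B$.

\subsection{Losses and Resilience}

Let $\sF$ be a class of measurable real functions with $\sF=-\sF$. The loss is the pseudonorm
\[
W_\sF(p,q)=\sup_{f\in\sF}\big(\bE_p[f]-\bE_q[f]\big).
\]
The class $\sF_{\mathsf{mean}}=\{v^\top x:\|v\|_2\le1\}$ gives the Euclidean distance between means, and $\sF_{\mathsf{sec}}=\{\pm(v^\top x)^2:\|v\|_2\le1\}$ gives the spectral distance between second moments.

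The \emph{resilient set} $\GG_\sF(\rho)$ of~\cite{zjs} consists of the distributions $p$ under which every $f\in\sF$ is integrable and satisfies
\begin{equation}\label{eq:res}
|\bE_r[f]-\bE_p[f]|\le\rho(\eta)\quad\text{for all $\eta\in[0,1)$ and all $\eta$-deletions $r$ of $p$.}
\end{equation}
Since $\sF=-\sF$, omitting the absolute value defines the same set. We abbreviate $\GG_{\sF_{\mathsf{mean}}}$ to $\GG_{\mathsf{mean}}$.

\subsection{Mean Crossing and Clipping}

A smooth discriminator sees $f(X)$ only through $f(X)-Z$, where $Z$ is independent noise. The argument of~\cite[Lemma~1]{zjj} deletes opposite tails from the two laws of $f(X)-Z$ and shows that one remainder stochastically dominates the other. It then lifts each deletion to the joint law of $(X,Z)$ and takes marginals, so that resilience can be applied to $X$ and to $Z$.

We instead clip $f(X)$ and $Z$ separately. Clipped variables can be added pointwise, because
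\begin{equation}\label{eq:min}
\min(y,u)+\min(z,v)\le\min(y+z,\,u+v).
\end{equation}
Nothing then has to be deleted from a convolution or lifted to a joint law.

The ingredients are classical. Clipping at quantiles underlies, for instance, the estimator of Lugosi and Mendelson~\cite{lm}, and the link between resilience and tail means appears in~\cite{scv}. The identity behind Lemma~\ref{lem:clip} is the Rockafellar--Uryasev formula for conditional value-at-risk~\cite{ru}, and \eqref{eq:min} is a standard route to the subadditivity of that quantity~\cite{ew}. When $Z=0$, this formula makes our argument the dual of the one in~\cite{zjs}. No result from these papers is assumed below.

\section{A Proof of the GAN Guarantee by Clipping}

In this section we state and prove the main theorem. Resilience is used only through the following lemma.

\begin{lemma}[Resilience bounds a clipped mean]\label{lem:clip}
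Let $p\in\GG_\sF(\rho)$, $f\in\sF$ and $\eta\in(0,1)$. There is a level $u\in\bR$ such that
\[
(1-\eta)\big(\bE_p[f]-\rho(\eta)\big)\le\bE_p[\min(f,u)]-\eta u.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
Choose a quantile $u$ with $p(f<u)\le1-\eta\le p(f\le u)$. Let $w=\mathbf 1\{f<u\}+\theta\,\mathbf 1\{f=u\}$, with $\theta\in[0,1]$ such that $\bE_p[w]=1-\eta$. Since $\min(f,u)=wf+(1-w)u$, the right side equals $(1-\eta)\bE_r[f]$ for the $\eta$-deletion $dr=w\,dp/(1-\eta)$. Now apply~\eqref{eq:res}.
\end{proof}

Given a family $\mathcal D$ of discriminator pairs $(d_1,d_2)$, define
\begin{align*}
A(p,q)&=\sup_{(d_1,d_2)\in\mathcal D}\big(\bE_p[d_1]+\bE_q[d_2]\big),\\
\bar A(p,q)&=\sup_{(d_1,d_2)\in\mathcal D}\big|\bE_p[d_2]-\bE_q[d_2]\big|.
\end{align*}

\begin{theorem}[Zhu, Jiao and Jordan~\cite{zjj}]\label{thm:main}
Let $p^\star\in\GG_\sF(\rho)$ and $\TV(p^\star,p)\le\epsilon$. Let $T$ be a function with $aT(x)+b=\bP(Z\le x)$ for some $a,b\in\bR$ and some real random variable $Z$. Suppose that:
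\begin{enumerate}
\item Every $(d_1,d_2)\in\mathcal D$ has $|d_2|\le1/2$.
\item There is $C>0$ such that, for all $p_1,p_2\in\GG_\sF(\rho)$ and $0\le s<1/(C|a|)$, the inequality $A(p_2,p_1)-A(p_1,p_1)\le s$ implies
\[
\sup_{f\in\sF,\,t\in\bR}\big|\bE_{p_1}[T(f+t)]-\bE_{p_2}[T(f+t)]\big|\le Cs.
\]
\item The law of $Z$ belongs to $\GG_{\mathsf{mean}}(\rho_Z)$.
\end{enumerate}
Let $q$ minimize $A(\cdot,\hat p_n)$ over $\GG_\sF(\rho)$, and put $\tilde\epsilon=2\epsilon+2\bar A(p,\hat p_n)$. Then, whenever $C|a|\tilde\epsilon\le\eta<1$,
\[
W_\sF(p^\star,q)\le2\rho(\eta)+2\rho_Z(\eta).
\]
\end{theorem}

\begin{remark}
The choice $\eta=C|a|\tilde\epsilon$ gives exactly the bound derived in the proof in~\cite{zjj}. The statement printed there has $\eta=C\tilde\epsilon$, which Theorem~\ref{thm:main} covers when $|a|\le1$. The symmetry $\sF=-\sF$ is implicit in~\cite{zjj}, where $W_\sF$ is a pseudonorm. Remark~\ref{rem:need} shows that neither the factor $|a|$ nor the symmetry can be dropped.
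\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix the sample and a function $f\in\sF$. Take $X\sim p^\star$, $X'\sim q$ and $Z$ independent, and set
\[
Y=f(X)-Z,\qquad Y'=f(X')-Z,\qquad \Delta=\bE_{p^\star}[f]-\bE_q[f].
\]
We must show that $\Delta\le2\rho(\eta)+2\rho_Z(\eta)$.
\begin{enumerate}
\item \textbf{Projection:} This is the usual minimum distance step~\cite{dl,zjj}. By Condition~1, $\bar A(p^\star,\hat p_n)\le\epsilon+\bar A(p,\hat p_n)=\tilde\epsilon/2$, so
\[
A(q,p^\star)\le A(q,\hat p_n)+\tilde\epsilon/2\le A(p^\star,\hat p_n)+\tilde\epsilon/2\le A(p^\star,p^\star)+\tilde\epsilon.
\]
Since $aT(y-t)+b=\bP(y-Z\ge t)$, Condition~2 gives
\begin{equation}\label{eq:ks}
|\bP(Y\ge t)-\bP(Y'\ge t)|\le\eta\quad\text{for all }t\in\bR.
\end{equation}
If $\eta=0$, then $Y$ and $Y'$ have the same law and $\Delta=0$. So assume $\eta>0$.

\item \textbf{Clipping:} Apply Lemma~\ref{lem:clip} to $f(X)$, $-Z$, $-f(X')$ and $Z$, using $\rho_Z$ for $\pm Z$. Call the levels $u_1,\dots,u_4$, and put $u=u_1+u_2$ and $\ell=-u_3-u_4$. Adding the four inequalities and using~\eqref{eq:min} on each pair gives
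\begin{multline*}
(1-\eta)\big(\Delta-2\rho(\eta)-2\rho_Z(\eta)\big)\\
\le\bE[\min(Y,u)-\max(Y',\ell)]-\eta(u-\ell).
\end{multline*}
It remains to bound the expectation by $\eta(u-\ell)$. If $u\le\ell$, it is at most $u-\ell\le\eta(u-\ell)$. Otherwise let $h(y)=\ell+\int_\ell^u\mathbf 1\{y\ge t\}\,dt$ be $y$ clipped to $[\ell,u]$. Then $\min(y,u)\le h(y)\le\max(y,\ell)$, so by~\eqref{eq:ks} the expectation is at most
\[
\bE[h(Y)-h(Y')]=\int_\ell^u\big(\bP(Y\ge t)-\bP(Y'\ge t)\big)\,dt\le\eta(u-\ell).\qedhere
\]
\end{enumerate}
\end{proof}

\begin{remark}\label{rem:need}
On the real line, let $\mathcal D$ consist of all pairs $(g,-g)$ with $|g|\le1/2$, so that $A=\TV$. For $a>0$, the three conditions hold with $T(x)=\mathbf 1\{x\ge0\}/a$, $C=1/a$, $Z=0$ and $\rho_Z=0$. Let $p^\star$ be Bernoulli with mean $\epsilon=0.1$, and let $p$ be the point mass at $0$. Then $q=\hat p_n=p$, $\tilde\epsilon=0.2$, and the error in the mean is $0.1$.

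For $\sF=\{x,-x\}$ one may take $\rho(s)=s$. With $a=5$, the bound without the factor $|a|$ would be $0.08$. For the asymmetric class $\sF=\{x\}$, the one-sided form of~\eqref{eq:res} holds with $\rho(s)=0.1\,s/(1-s)$. With $a=1$, the bound would be $0.05$.
\end{remark}

\section{Application of Theorem~\ref{thm:main} to Sigmoid Discriminators}

We now specialize to mean and second-moment estimation. This section plays no part in the proof above. Let $\sigma(x)=1/(1+e^{-x})$ and consider the one-layer loss of~\cite{zjj},
\[
A_1(p,q)=\sup_{f\in\sF,\,t\in\bR}\big|\bE_p[\sigma(f+t)]-\bE_q[\sigma(f+t)]\big|.
\]
The choice $T=\sigma$ made there corresponds to logistic noise. Integrating over the bias once more, this time against a signed weight, lets us use Gaussian noise for the same estimator.

\begin{corollary}\label{cor:sig}
Let $\sF$ be $\sF_{\mathsf{mean}}$ or $\sF_{\mathsf{sec}}$ on $\bR^d$, let $p^\star\in\GG_\sF(\rho)$, and let $\hat p_n$ be formed from $n$ independent draws from $p$, where $\TV(p^\star,p)\le\epsilon$. Let $q$ minimize $A_1(\cdot,\hat p_n)$ over $\GG_\sF(\rho)$. There is a universal constant $C_1$ such that, if $\eta=C_1\big(\epsilon+\sqrt{(d+\log(1/\delta))/n}\big)\le1/2$, then with probability at least $1-\delta$,
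\[
W_\sF(p^\star,q)\le2\rho(\eta)+18\,\eta\sqrt{\log(1/\eta)}.
\]
\end{corollary}

\begin{remark}
In \cite[Corollaries~1 and~2]{zjj} the last term has order $\eta\log(1/\eta)$. For sub-Gaussian mean estimation, $\rho(\eta)$ itself has order $\eta\sqrt{\log(1/\eta)}$, so smoothing costs only a constant factor. The gain comes from the choice of $T$ and does not depend on how Theorem~\ref{thm:main} is proved. The weight used below comes from the classical inversion of the Stieltjes transform~\cite{hw}.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:sig}]
The loss $A_1$ arises from the pairs $d_1=-d_2=\pm(\sigma(f+t)-1/2)$, which satisfy Condition~1.

For Condition~2, let $Z\sim N(0,\pi^2)$ have law $\nu$, distribution function $T$ and density $\varphi$. Extend $\varphi$ to an entire function and put $k(t)=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(t+iy)\,dy$. Since $|\varphi(t+iy)|=\varphi(t)e^{y^2/(2\pi^2)}$, we have $\int|k|\le\sqrt e$. With the convention $\hat\varphi(\omega)=\int e^{i\omega t}\varphi(t)\,dt$, the transform of $\varphi(\cdot+iy)$ is $e^{\omega y}\hat\varphi(\omega)$, so $\hat k(\omega)=\hat\varphi(\omega)\sinh(\pi\omega)/(\pi\omega)$. The logistic density $\sigma'$ has transform $\pi\omega/\sinh(\pi\omega)$. Hence $\sigma'*k=\varphi$, and integrating gives $T(x)=\int\sigma(x-t)k(t)\,dt$. Condition~2 follows with $a=1$ and $C=\sqrt e$.

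For Condition~3, let $r$ be an $s$-deletion of $\nu$ with $0<s<1$. Write $\nu=(1-s)r+sr'$, where $r'\le\nu/s$ is a distribution. Jensen's inequality gives $\exp(\lambda\bE_{r'}[Z])\le e^{\pi^2\lambda^2/2}/s$ for all $\lambda\in\bR$, so $|\bE_{r'}[Z]|\le\pi\sqrt{2\log(1/s)}$. As $\nu$ is centered, we may take $\rho_Z(s)=\frac{\pi s}{1-s}\sqrt{2\log(1/s)}$ and $\rho_Z(0)=0$.

Finally, the Vapnik--Chervonenkis inequality~\cite[Chapters~2--4]{devl} states that, with probability at least $1-\delta$, every halfspace $H$ satisfies $|p(H)-\hat p_n(H)|\le\gamma$, where $\gamma=C_0\sqrt{(d+\log(1/\delta))/n}$ and $C_0$ is universal. The function $\sigma(f+t)$ is an average of indicators of sets $\{f\ge c\}$. Each such set, or its complement, is a disjoint union of at most two halfspaces. Thus $\tilde\epsilon\le2\epsilon+4\gamma$, and $\sqrt e\,\tilde\epsilon\le\eta$ for a suitable $C_1$. Theorem~\ref{thm:main} gives the claim, since $\eta\le1/2$ and $4\sqrt2\,\pi<18$.
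\end{proof}

\end{document}
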